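# Bayesian Fictitious Play with Fading Memory: Risk-Averse Oligopolists at the Edge of Stability

Claude

*Autonomous unpublished manuscript*

**Abstract:** In Bayesian fictitious play, risk-averse Cournot firms learn the mean and the variance of their rivals' supply. The process is locally stable in markets where best response dynamics diverge. However, it also averages over an ever longer history, so it is unclear what risk aversion contributes. We separate the two effects by letting firms forecast the mean with a constant gain $g$ while they continue to learn the variance. Demand is linear with bounded i.i.d. shocks, and costs are quadratic. The demand intercept is assumed to be large relative to the other parameters, including the number of firms. We prove that, almost surely and from any priors, learned risk stabilizes the market. If the risk-neutral equilibrium is unstable and shocks are small, heterogeneous firms converge to a unique variance profile next to the stability boundary. For identical firms we obtain the long-run average price in closed form for shocks of any size; when shocks are small, entry eventually raises it. With a common gain and boundedly heterogeneous firms, the average markup tends, as the number of firms grows, to $g/2$ times the gap between the demand and marginal cost intercepts. Under Cournot's own expectations ($g=1$) and linear costs, the many-firm limit is therefore the monopoly price.

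**Keywords:** Bayesian learning; Cournot model; risk aversion; fading memory; edge of stability; competitive limit

## 1. Introduction

Cournot's adjustment process becomes unstable when there are many firms [1]. Yazar [2] proposed a learning rule for firms with mean–variance preferences. Each firm holds a normal-inverse gamma belief about its rivals' total supply and best responds to the predictive distribution. She showed that the Cournot–Nash equilibrium is locally stable for any number of firms, and concluded that risk aversion can stabilize competition.

That rule differs from Cournot's in two ways: firms dislike variance, and the weight on the latest observation falls like $1/t$. The second change is stabilizing by itself, and at the equilibrium of [2] the learned variance is zero. This leaves a natural question. *If firms keep reacting to recent observations, can the risk that they learn stabilize the market, and at what price?*

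We show that it can, but only just. Instability produces forecast errors, errors raise the perceived variance, and a firm that perceives more variance responds less to its forecast. The same firm also produces less. Perceived risk rises until the market is barely stable, so the price is set by the stability condition.

*Related Work:* Stability thresholds for risk-neutral firms with adaptive expectations are classical [3,4]. Asplund [5] studies risk-averse oligopoly with exogenous risk. Learned variance can generate fluctuations in cobweb markets [6,7] and asset markets [8]. The analysis in [6,7] rests on local stability, bifurcations and simulation. Liang et al. [9] study risk-sensitive fictitious play in finite games with full memory. In static Cournot models, entry can raise the price under increasing returns [10]; the effect found here occurs with linear costs.

The idea that feedback can tune a system to its stability boundary is not new [11,12]. Its closest form appears in optimization, where methods that scale their steps by past squared gradients approach the largest stable step size [13,14]. The informally derived flows of Cohen et al. [14] suggested the shape of our limit point. We know of no earlier global convergence theorem or price formula of this kind for oligopoly.

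*Contributions:* We add to the model of [2] a constant forecast gain, demand shocks and the constraint that outputs are nonnegative. For a sufficiently large demand intercept, Theorem 2 proves almost sure stabilization from all priors, with firms that may differ in risk aversion, cost curvature and memory. It identifies the limiting beliefs for identical firms, and for heterogeneous firms in an unstable market with small shocks. With a common gain and bounded heterogeneity, it also identifies the many-firm price, which is not the competitive one. Theorem 3 removes the size assumption for identical firms with identical priors, Cournot's expectations and small shocks, and finds the exact range of market sizes in which the stability boundary sets the price.

Section 2 describes the model. Section 3 treats known variances and Section 4 treats learned variances. Section 5 covers markets of arbitrary size and gives a numerical example. Section 6 concludes.

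## 2. Cournot Model and Previous Work

There are $M\ge2$ firms. The price in period $t=0,1,\dots$ is

$$P_t=a-bQ_t+\epsilon_t,\qquad Q_t=\sum_i q_{i,t}.$$

The shocks are i.i.d. and bounded, with mean zero and variance $\sigma^2>0$. Firm $i$ has cost $c_iq^2+dq$. It chooses $q\ge0$ to maximize expected profit minus $\gamma_i>0$ times the variance of profit.

Replacing $(q,c_i,\gamma_i)$ by $(bq,c_i/b,\gamma_i/b)$, we set $b=1$. We assume $c_i>-1/2$, which is the stability condition of [2]. We write $A=a-d>0$ and call $(P_t-d)/A$ the *markup share*. With linear costs, it is $1/2$ under monopoly and $1/(M+1)$ at the Cournot–Nash equilibrium without shocks.

From the price and its own output, firm $i$ infers $Z_{i,t}=A-Q_{-i,t}+\epsilon_t$, where $Q_{-i,t}$ is its rivals' supply. Its profit is $qZ_{i,t}-(1+c_i)q^2$. If its forecast of $Z_{i,t}$ has mean $r_{i,t}$ and variance $V_{i,t}$, it produces

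$$q_{i,t}=k_i(V_{i,t})\,r_{i,t}^+,\qquad k_i(v)=\frac1{2(1+c_i+\gamma_iv)}\in(0,1).\tag{1}$$

### 2.1. Previous Learning Models

Let $e_{i,t}=Z_{i,t}-r_{i,t}$ be the forecast error. Best response dynamics add the whole error to the forecast and ignore the variance. The rule of [2] treats the $Z_{i,t}$ as i.i.d. normal with unknown mean and variance, and adds a fraction of order $1/t$.

### 2.2. Fading Memory

We let firm $i$ believe that the mean drifts, as in the conjugate local level model [15]. Fix $g_i\in(0,1]$. Given an unknown precision $\lambda$, the mean follows a Gaussian random walk with step variance $g_i^2/\lambda$ and is observed with noise of variance $(1-g_i)/\lambda$. Its prior is normal with variance $g_i/\lambda$, and $\lambda$ has a gamma prior with shape $1+n_i/2$.

Bayes' rule preserves the normal-inverse gamma form. The predictive mean and variance satisfy

$$r_{i,t+1}=r_{i,t}+g_ie_{i,t},\qquad V_{i,t}=\frac{n_iV_{i,0}+\sum_{\ell<t}e_{i,\ell}^2}{n_i+t}.\tag{2}$$

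By *priors* we mean arbitrary numbers $r_{i,0}\in\mathbb R$, $V_{i,0}>0$ and $n_i>0$. The gain $g_i=1$ gives Cournot's expectations. The *memory* $L_i=(2-g_i)/g_i\ge1$ is the effective sample size of the forecast.

## 3. Fading Memory with Known Variance

We first hold $V\in[0,\infty)^M$ fixed and write $k_i=k_i(V_i)$. Define

$$w_i=g_ik_i,\qquad \theta_i=1-g_i+w_i,\qquad s_i=\frac{w_i}{1+\theta_i}=\frac{k_i}{L_i+k_i},$$

$$S(V)=\sum_is_i,\qquad m(V)=\Big(1+\sum_i\frac{k_i}{1-k_i}\Big)^{-1}.$$

The index $S$ will measure stability, and $m$ is the markup share at rest. We have $0<\theta_i\le\bar\theta:=\max_j\theta_j(0)<1$. Put $\Gamma=4/(1-\bar\theta)^2$. Throughout, $C$ denotes a positive constant that may change from line to line but does not depend on $A$ or on the priors.

The error vector is $e_t=u(r_t,V)+\epsilon_t\mathbf 1$, where

$$u_i(r,V)=A-r_i-\sum_{j\ne i}k_jr_j^+.$$

It vanishes at $\bar r_i(V)=A\,m(V)/(1-k_i)\ge A\,m(0)$.

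For any $r,r'$, we have $u(r,V)-u(r',V)=-N(\kappa)(r-r')$, where $N(\kappa)=\operatorname{diag}(1-\kappa_i)+\mathbf 1\kappa^\top$ and $\kappa_i\in[0,k_i(0)]$. These matrices are invertible and form a compact set. Hence $u$ is Lipschitz in $r$, and

$$C^{-1}|r-\bar r(V)|\le|u(r,V)|\le C|r-\bar r(V)|.\tag{3}$$

While all forecasts are positive,

$$e_{t+1}=Be_t+(\epsilon_{t+1}-\epsilon_t)\mathbf 1,\qquad B=\operatorname{diag}(\theta_i)-\mathbf 1w^\top.\tag{4}$$

The matrix $B$ is self-adjoint for $\langle x,x'\rangle=\sum_i w_ix_ix_i'$. Its smallest eigenvalue $-\rho$ is simple, with eigenvector $\psi$ determined by

$$\psi_i=\frac1{\theta_i+\rho}>0,\qquad\sum_iw_i\psi_i=1.\tag{5}$$

By interlacing, the other eigenvalues lie in $(0,\bar\theta]$. By (5), $\rho-1$ has the sign of $S-1$.

**Theorem 1.** *Hold $V$ fixed.*

*(i) Without shocks, $\bar r(V)$ is unstable if $S(V)>1$. For every $\delta>0$ there is a $T$, independent of $A$ and $V$, such that $S(V)\le1-\delta$ implies $|r_T-\bar r|\le\frac12|r_0-\bar r|$ for every $r_0$.*

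*(ii) If $S(V)<1$, the stationary solution of (4) has variances $F_i(V)$ satisfying*

$$\sigma^2\le F_i\le\frac{4\sigma^2}{(1-S)^2},\qquad F_i\le\Gamma F_j,\tag{6}$$

$$(1+\theta_i)^2F_i\le(1+\theta_j)^2F_j\quad\text{whenever }\theta_i\le\theta_j.\tag{7}$$

**Remark 1.** The threshold $S=1$ is the classical one [3,4]. For identical firms it reads $(M-1)k=L$. What we need from (i) is a global bound that respects the output constraint and is uniform in $A$.

**Proof.** (i) Instability follows from $\rho>1$. For the contraction we use the negative of the Cournot potential [16],

$$\Phi(q)=\sum_i\frac{q_i^2}{2k_i}+\sum_{i<j}q_iq_j-A\sum_iq_i.$$

This strictly convex quadratic is minimized at $\bar q=(k_i\bar r_i)_i$. At $q=(k_ir_i^+)_i$, its partial derivatives are $r_i^--u_i$, where $r_i^-=r_i^+-r_i$.

In one period, $\Delta r_i=g_iu_i$, and

$$\Delta q_i\,(r_i^--u_i)\le-(\Delta q_i)^2/w_i.$$

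For $r_i\ge0$, this follows from $\Delta(r_i^+)\Delta r_i\ge(\Delta(r_i^+))^2$. For $r_i<0$, either $\Delta q_i=0$, or $\Delta q_i>0$ and $r_i^--u_i=(1-1/g_i)r_i^--\Delta q_i/w_i$. Adding the second-order term and applying Cauchy–Schwarz gives

$$2\Delta\Phi\le\Big(\sum_i\Delta q_i\Big)^2-\sum_i\frac{(\Delta q_i)^2}{s_i}\le-(1-S)\sum_i\frac{(\Delta q_i)^2}{s_i}\le-\delta|\Delta q|^2.$$

Moreover, $\Phi(q_0)-\Phi(\bar q)\le C|r_0-\bar r|^2$ and $u_{i,t+1}=(1-g_i)u_{i,t}-\Delta Q_{-i,t}$. With (3), these facts give

$$\sum_{t\ge0}|r_t-\bar r|^2\le C_\delta|r_0-\bar r|^2.$$

Applying this bound from each starting time before $T$ yields $T|r_T-\bar r|^2\le C_\delta^2|r_0-\bar r|^2$, which proves (i).

(ii) The stationary solution is $e_t=\sum_{j\ge0}H_j\epsilon_{t-j}$, where $H_0=\mathbf 1$ and $H_j=B^{j-1}(B-I)\mathbf 1$. Thus $F_i=\sigma^2\sum_jH_{j,i}^2\ge\sigma^2$. Its transfer function is $(z-1)(zI-B)^{-1}\mathbf 1$, so

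$$F_i=\frac{\sigma^2}{2\pi}\int_{|z|=1}\Big|\frac{z-1}{z-\theta_i}\Big|^2\,\Big|1+\sum_j\frac{w_j}{z-\theta_j}\Big|^{-2}|dz|.$$

On the unit circle, $1-\bar\theta\le|z-\theta_i|\le2$, which gives $F_i\le\Gamma F_j$. The function

$$\frac{|z-\theta|^2}{(1+\theta)^2}=1-\frac{2\theta(1+\operatorname{Re}z)}{(1+\theta)^2}$$

is nonincreasing in $\theta\in[0,1]$. This gives (7), and also $|z-1|\le2|z-\theta_i|$. Finally, $\operatorname{Re}(z-\theta_j)^{-1}\ge-1/(1+\theta_j)$, so the second modulus in the integral is at least $1-S$. □

## 4. Fading Memory with Inverse Gamma Prior

We now let the firms learn $V$ by (2). Define

$$\phi_i(v)=v\,(1+\theta_i(v))^2.$$

Since $v|k_i'(v)|\le k_i(v)$, the elasticity of $\phi_i$ is at least $1-2s_i>0$. Hence $\phi_i'>0$, and $\phi_i$ increases from $0$ to $\infty$.

If $S(0)>1$, so that the risk-neutral equilibrium is unstable, there is therefore a unique $V^*$ with

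$$\phi_1(V_1^*)=\dots=\phi_M(V_M^*),\qquad S(V^*)=1.\tag{8}$$

**Theorem 2.** *There is an $A_0$, depending on $M$, the parameters $(g_i,c_i,\gamma_i)$ and the law of the shocks, such that the following hold almost surely for every $A\ge A_0$ and all priors.*

*(i) All outputs are eventually positive, and $\limsup S(V_t)<1$. The deviation $P_t-d-A\,m(V_t)$ has time average zero and is eventually bounded by a constant independent of $A$.*

*(ii) Suppose that the firms have identical parameters; their priors may differ. Then every $V_{i,t}$ converges to the unique positive solution $v$ of*

$$v\,\big(L-(M-1)k(v)\big)=(L+1)\sigma^2,\tag{9}$$

*and the time-averaged markup share converges to*

$$\frac g2\cdot\frac{1-k(v)}{1-\sigma^2/v}.\tag{10}$$

*(iii) Suppose that the gain $g$ is common and that all $(c_i,\gamma_i)$ lie in a fixed compact subset of $(-\frac12,\infty)\times(0,\infty)$. Then every limit point of the time-averaged markup share is within $CM^{-1/2}$ of $g/2$. Here $C$ depends only on $g$, $\sigma$ and that set.*

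*(iv) Suppose that $S(0)>1$ and $\sigma\le\sigma_0$, where $\sigma_0>0$ depends only on $M$ and the firms' parameters. Then $V_t$ converges to a deterministic limit $V^\sigma=V^*+O(\sigma^2)$ that does not depend on $A$ or the priors.*

**Remark 2.** In (iv), perceived risk does not vanish with the shocks. For identical firms, (8) gives $k(V_i^*)=L/(M-1)$, so the small-shock markup share is

$$\frac g2\Big(1-\frac{L}{M-1}\Big).\tag{11}$$

It does not involve $\gamma$ or $c$, and it increases with $M$. With linear costs, it rises from the Cournot–Nash value $g/4$ at the threshold $M=2L+1$ towards twice that value.

**Remark 3.** Entry can be analyzed exactly for shocks of any size. The root of (9) increases to infinity with $M$. With $D=2(1+c)>1$, the derivative of (10) in $v$ has the sign of

$$2\gamma(1-2\gamma\sigma^2)v^2-4\gamma\sigma^2Dv-\sigma^2D(D-1).$$

Thus entry eventually raises the markup share if $2\gamma\sigma^2<1$, and always lowers it otherwise. Since $A_0$ depends on $M$, each such comparison assumes a market large enough for both numbers of firms.

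**Remark 4.** Part (i) gives a floor for arbitrary heterogeneity. We have $k_i/(1-k_i)=s_i(L_i+k_i)/(1-k_i)$, so $S<1$ implies $m\ge\min_ig_i(1-k_i(0))/2$. With linear costs, the long-run average markup share is at least $\min_ig_i/4$, whatever the number of firms.

The proof uses a standard drift lemma. Let $\mathbb E_t$ denote expectation given $\epsilon_0,\dots,\epsilon_{t-1}$.

**Lemma 1.** *Let $X_t$ be determined by the shocks before $t$, with increments bounded by a constant times $1/t$. Suppose that, for some $T$, some $\eta>0$ and all large $t$, we have $\mathbb E_t[X_{t+T}-X_t]\le-\eta/t$ on $\{X_t\ge x\}$. Then $\limsup X_t\le x$ almost surely.*

**Proof.** Along multiples of $T$, the martingale part of $X$ has square-summable increments and so converges. The drift is not summable, so $X$ returns below $x$ infinitely often. The height of an excursion above $x$ is at most one increment plus the oscillation of the martingale's tail, and both tend to zero. □

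**Proof of Theorem 2.** We have $r_{i,t+1}\le\max(r_{i,t},A+\sup\epsilon_0)$. Outputs are therefore bounded, and so are $r_t$, $e_t$ and $V_t$. All these bounds are deterministic, and

$$V_{i,t+1}-V_{i,t}=(e_{i,t}^2-V_{i,t})/t+O(t^{-2}).\tag{12}$$

Terms that vanish as $t\to\infty$ may depend on $A$ and the priors. In particular, (4) holds with $B=B(V_t)$ and an error $O(1/t)$ while all forecasts are positive.

*Step 1: The variances are comparable.* Since $e_{i,t}=P_t-d+q_{i,t}-r_{i,t}$, we have, whether or not the output constraint binds,

$$e_{i,t+1}=\vartheta_{i,t}e_{i,t}+P_{t+1}-P_t+O(1/t),\qquad\vartheta_{i,t}\in[0,\bar\theta].$$

Taking $\ell^2$ norms over the first $t$ periods gives

$$(1-\bar\theta)\|e_i\|\le\|\Delta P\|+O(1)\le2\|e_j\|+O(1).$$

Hence $V_{i,t}\le\Gamma V_{j,t}+o(1)$.

If $S(V_t)\ge1/2$, some $s_j$ is at least $1/(2M)$, so $V_{j,t}\le C$. For large $t$, all variances are then at most $C$, and $|s_i'(V_{i,t})|\ge1/C_1$ for a constant $C_1$. Also $s_i'<0$ and $v|s_i'(v)|\le1$. By (12), for any fixed $T$, on $\{S(V_t)\ge1/2\}$,

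$$t\,\big(S(V_{t+T})-S(V_t)\big)\le MT-C_1^{-1}\sum_{\ell<T}|e_{t+\ell}|^2+o(1).\tag{13}$$

*Step 2: Errors are large near or beyond the boundary.* Put $K=C_1(M+1)$. Choose $T$ with $\sigma^2(T-1)\ge4(K+1)$. Then choose $\delta\in(0,1/4)$ with $(1-4\delta)^{2T}\ge1/2$. We claim that, for $A\ge A_0$ and large $t$,

$$\mathbb E_t\sum_{\ell<T}|e_{t+\ell}|^2\ge KT\qquad\text{on }\{S(V_t)\ge1-2\delta\}.\tag{14}$$

If $|u(r_t,V_t)|^2\ge KT$, the first term suffices. Otherwise, (3) and the Lipschitz bound keep $r$ within a constant $C_2$ of $\bar r(V_t)$ for $T$ periods. Taking $A_0m(0)>C_2$ makes all these forecasts positive.

Freeze $w,\psi,\rho$ at $V_t$ and let $\chi_\ell=\langle\psi,e_{t+\ell}\rangle$. By (5), $|\chi_\ell|\le|e_{t+\ell}|$. By (4), up to $o(1)$ and a term known at time $t$,

$$\chi_\ell=\epsilon_{t+\ell}-(1+\rho)\sum_{j<\ell}(-\rho)^j\epsilon_{t+\ell-1-j}.$$

For $x=1-4\delta$, we have $\sum_iw_i/(\theta_i+x)\ge2S/(1+x)\ge1$. Hence $\rho\ge1-4\delta$, and $\mathbb E_t\chi_\ell^2\ge\sigma^2\ell/2-o(1)$. Summing over $\ell<T$ proves (14).

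By (13), (14) and Lemma 1, $\limsup S(V_t)\le1-2\delta$ almost surely.

*Step 3: Proof of (i).* Eventually $S(V_t)\le1-\delta$. Let $T'$ be given by Theorem 1(i). Comparing $T'$ periods of play with the shock-free process at fixed variances $V_t$, we get

$$|r_{t+T'}-\bar r(V_{t+T'})|\le\tfrac12|r_t-\bar r(V_t)|+C+o(1).$$

Thus $\limsup|r_t-\bar r(V_t)|\le2C$. After enlarging $A_0$, all forecasts are eventually positive. From then on,

$$P_t-d-A\,m(V_t)=\epsilon_t+k^\top N(k)^{-1}u_t,\qquad u_{i,t}=\frac{r_{i,t+1}-r_{i,t}}{g_i}-\epsilon_t,$$

with $k$ evaluated at $V_t$. By (3), this deviation is eventually bounded independently of $A$. The coefficients are bounded, are known at time $t$, and change by $O(1/t)$ per period. The shock terms therefore average to zero by the martingale strong law, and the forecast increments average to zero by summation by parts.

*Step 4: Averaging.* We follow the ODE method [17]. Eventually $V_t$ stays in a compact subset of $\Omega=\{V\ge0:S(V)<1\}$. On that set, $F$ is smooth and $\|B^j\|=O(\varrho^j)$ uniformly, for some $\varrho<1$. For each fixed $J$, iterating (4) gives

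$$e_t=\sum_{j<J}H_j(V_t)\epsilon_{t-j}+O(\varrho^J)+o(1).$$

Each series $\sum_t(\epsilon_{t-j}\epsilon_{t-j'}-\sigma^2\mathbb 1_{j=j'})/t$ converges almost surely, being an $L^2$-bounded martingale. For each $\Lambda>1$, the coefficients $H_j(V_\ell)$ have uniformly bounded variation over $t\le\ell\le\Lambda t$. Summing by parts and then letting $J\to\infty$, we obtain

$$\max_{t\le t'\le\Lambda t}\Big|\sum_{\ell=t}^{t'}\frac{e_{i,\ell}^2-F_i(V_\ell)}{\ell}\Big|\to0.$$

Use the time scale $\tau=\log t$. By (12) and the Arzelà–Ascoli theorem, every limit point of $V_t$ lies on a *complete solution* of

$$\dot V=F(V)-V,\tag{15}$$

meaning a solution defined for all $\tau\in\mathbb R$ and contained in a compact subset of $\Omega$.

It remains to study complete solutions. We use the following fact, proved by running time backwards:

(∗) If $f$ is bounded and differentiable on $\mathbb R$, and $\dot f\le-\eta<0$ whenever $f>x$, then $f\le x$ everywhere.

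A complete solution satisfies $V(\tau)=\int_0^\infty e^{-h}F(V(\tau-h))\,dh$. Put $y=1-S(V)$ and $\underline v=\inf_{i,\tau}V_i(\tau)$. Then

$$\sigma^2\le V_i\le\Gamma V_j,\qquad y\le2\sigma/\sqrt{\underline v}.\tag{16}$$

The first two inequalities follow from (6). For the last, take $x>2\sigma/\sqrt{\underline v}$. When $y>x$, (6) gives $\dot V_i\le4\sigma^2/x^2-\underline v<0$ for all $i$. So (∗) applies to $y$, whose derivative is $\sum_i|s_i'|\dot V_i$.

*Step 5: Proof of (ii).* If $V_i>V_j$, then $\theta_i<\theta_j$, and (7) gives

$$\frac d{d\tau}\log\frac{V_i}{V_j}\le(1+\theta_j)^2F_j\Big(\frac1{\phi(V_i)}-\frac1{\phi(V_j)}\Big)<0.$$

By compactness and (∗), all coordinates of a complete solution are equal.

On the diagonal, $B\mathbf 1=-\rho\mathbf 1$ with $1-\rho=g(L-(M-1)k)$. Therefore

$$F_i=\frac{2\sigma^2}{1-\rho}=\frac{(L+1)\sigma^2}{L-(M-1)k(V_i)}.$$

This is a decreasing function of $V_i$, and its unique fixed point is the root $v$ of (9). So $(V_i-v)^2$ has derivative at most $-2(V_i-v)^2$, and (∗) gives $V_i\equiv v$.

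Finally, $m=(1-k)/(1+(M-1)k)$. By (9), its denominator is $(L+1)(1-\sigma^2/v)$. Since $L+1=2/g$, part (i) gives (10).

*Step 6: Proof of (iii).* In this step, constants, including $\Gamma$, are uniform in $M$, and we may assume that $M$ is large. At every time, some $s_j$ is below $1/M$, so $V_j\ge M/C$. By (16), all $V_i\ge M/C$. Hence $k_i\le C/M$ and $1-S\le CM^{-1/2}$. It follows that

$$\sum_i\frac{k_i}{1-k_i}=\sum_is_i\frac{L+k_i}{1-k_i}=L+O(M^{-1/2}).$$

Thus $m=g/2+O(M^{-1/2})$ at every limit point of $V_t$, and (i) completes the argument.

*Step 7: Proof of (iv).* In this step, constants do not depend on $\sigma$. Since $S(V)<1<S(0)$, some $V_j$ is at least $1/C$. By (16), $\underline v\ge1/C$ and $y\le C\sigma$. For small $\sigma$, all complete solutions therefore lie in a fixed compact set

$$\mathcal C=\{V:\ 1/C\le V_i\le C,\ \ 3/4\le S\le1\},$$

on which $1/2\le\rho\le1$.

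We isolate the singular part of $F$. Write $\mathbf 1=\psi/\langle\psi,\psi\rangle+\mathbf 1^\perp$ with $\mathbf 1^\perp$ orthogonal to $\psi$. The $\psi$-component contributes

$$\frac{1+\rho}{1-\rho}\cdot\frac{\psi_i^2}{\langle\psi,\psi\rangle^2}$$

to $\sum_jH_{j,i}^2$. The other terms are matrix geometric series with spectral radius at most $\bar\theta$ on $\mathcal C$, so they are smooth near $\mathcal C$.

By (5), $y=(1-\rho)\sum_js_j\psi_j$. Also, $\psi_i^2$ differs from $h_i:=(1+\theta_i)^{-2}$ by $1-\rho$ times a smooth function. Consequently (15) takes the form

$$\dot V_i=h_i(V_i)\big(\zeta-\phi_i(V_i)\big)+\sigma^2R_i(V),\qquad\zeta=\frac{\sigma^2p(V)}{y},\tag{17}$$

where $p>0$ and the $R_i$ are smooth near $\mathcal C$ and independent of $\sigma$. It follows that

$$\dot y=\zeta\sum_i|s_i'|h_i-\sum_i|s_i'|V_i+O(\sigma^2),\tag{18}$$

with both sums between $1/C$ and $C$. Applying (∗) to $y$ and $-y$ gives $\sigma^2/C\le y\le C\sigma^2$. In particular, $\zeta$ is bounded.

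Now take two complete solutions $V$ and $\tilde V$, and define

$$x_i=\int_{\tilde V_i}^{V_i}\frac{dv}{h_i(v)},\qquad\omega=\max_ix_i-\min_ix_i,\qquad Y=y-\tilde y.$$

By the mean value theorem, $\phi_i(V_i)-\phi_i(\tilde V_i)=b_ix_i$ and $Y=\sum_i\beta_ix_i$, with $b_i,\beta_i\in[1/C,C]$. Thus $Y/\sum_i\beta_i$ lies between $\min_ix_i$ and $\max_ix_i$, and $|x|\le C(\omega+|Y|)$.

By (17),

$$\dot x_i=(\zeta-\tilde\zeta)-b_ix_i+O(\sigma^2|x|).$$

The first term is common to all $i$ and cancels in $\omega$. For small $\sigma$, we obtain, almost everywhere,

$$\dot\omega\le-\omega/C+C|Y|.$$

Next, $\zeta-\tilde\zeta=-\sigma^2p(V)Y/(y\tilde y)+O(|x|)$. With (18), this gives

$$\frac d{d\tau}|Y|\le-\frac{|Y|}{C\sigma^2}+C\omega.$$

Both $\omega$ and $Y$ are bounded on $\mathbb R$. Integrating from $-\infty$ yields $\sup\omega\le C\sup|Y|$ and $\sup|Y|\le C\sigma^2\sup\omega$. For small $\sigma$, both vanish, so $V=\tilde V$.

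A complete solution exists by Step 4. Being unique, it equals its time shifts, and so is a constant $V^\sigma$. By (17), $\phi_i(V_i^\sigma)=\zeta+O(\sigma^2)$ for all $i$, while $S(V^\sigma)=1-O(\sigma^2)$. The map $\zeta\mapsto\sum_is_i(\phi_i^{-1}(\zeta))$ has a strictly negative derivative. Comparing with (8) gives $V^\sigma=V^*+O(\sigma^2)$. □

## 5. Markets of Arbitrary Size and a Numerical Illustration

Theorem 2 needs a market large enough to accommodate the fluctuations that sustain $V^*$. For Cournot's expectations, we can say exactly how large that is in the small-shock limit.

Consider identical firms with $g=1$, and put $x(v)=(M-1)k(v)$. Assume $M>3+2c$, that is, $S(0)>1$. Let $v^*=(M-3-2c)/(2\gamma)$ be the root of $x(v)=1$. Let $\hat v$ be the root of $v=A^2x(v)^2$, and set $v^\circ=\min(v^*,\hat v)$.

**Theorem 3.** *In this setting, let $A>0$ be arbitrary and let the firms have identical priors. Let $\epsilon_t=\sigma\xi_t$, where the $\xi_t$ have a fixed bounded law with mean zero and variance one. For every $\eta>0$ and all sufficiently small $\sigma>0$, almost surely, every limit point of $V_{i,t}$ is within $\eta$ of $v^\circ$. Moreover, every limit point of the markup share averaged over two consecutive periods is within $\eta$ of*

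$$1-\frac{M\,x(v^\circ)}{2(M-1)}.$$

*This value equals $\dfrac{M-2}{2(M-1)}$, the value of (11), if and only if $M\le3+2c+2\gamma A^2$.*

**Remark 5.** Beyond this range, all firms shut down in alternate periods. For fixed $A$, the markup share then tends to $-\infty$ as $M$ grows. Some assumption on market size in Theorem 2 is therefore necessary.

**Proof.** All firms act alike, so we drop the index $i$ and write $x_t=x(V_t)$. Then

$$r_{t+1}=A-x_tr_t^++\epsilon_t,\qquad e_t=r_{t+1}-r_t.$$

Constants in $O(\sigma)$ may now depend on $A$ and $\eta$, and we may take $\eta<v^\circ$. For $t\ge1$ we have $r_t\le A+O(\sigma)\le2A$, so

$$|e_t|\le x_t\min(A,|e_{t-1}|)+O(\sigma)+o(1).\tag{19}$$

Consider a block of $T$ periods starting at a large time $t$. Within it, $x$ changes by $o(1)$.

Suppose first that $V_t\ge v^\circ+\eta$. If $v^\circ=\hat v$, then (19) bounds each squared error by $v^\circ+O(\sigma)+o(1)$. If $v^\circ=v^*$, then $x_t\le x(v^*+\eta)<1$, and the errors decay geometrically to $O(\sigma)$. In both cases, for small $\sigma$ and large $T$, the mean squared error over the block is at most $v^\circ+\eta/2$.

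Suppose next that $V_t\le v^\circ-\eta$, so that $x_t\ge x_-:=x(v^\circ-\eta)>1$. If $r_\ell\le0$ at some time in the block, then

$$r_{\ell+1}=A+O(\sigma),\qquad r_{\ell+2}=A(1-x_t)+O(\sigma)+o(1)<0.$$

This alternation continues through the block, with errors of size $x_tA+O(\sigma)+o(1)$.

To bound the waiting time, choose $\iota,\pi>0$ such that $\{\epsilon_0>\iota\}$ and $\{\epsilon_0<0\}$ each have probability at least $\pi$. Choose $J$ with $\iota x_-^{J-1}>2A+1$. Take two paths from the same state whose shocks differ only in the first period, and by more than $\iota$. If both stayed positive for $J$ periods, they would end more than $2A$ apart, which is impossible. Conditioning on the later shocks, we see that $r$ becomes nonpositive within $J$ periods with probability at least $\pi$.

The expected wait is thus bounded independently of $T$. For small $\sigma$ and large $T$, the expected mean squared error over the block is at least $A^2x(v^\circ)^2-\eta/2\ge v^\circ-\eta/2$. By (12), Lemma 1 applies to $V_t$ and $-V_t$. This proves the first assertion.

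For the price, note that $Q_t=\frac M{M-1}x_tr_t^+$. It suffices to show that $r_t^++r_{t+1}^+$ is eventually close to $A$. Apply the first assertion with a smaller $\eta$.

If $x(v^\circ)=1$, then $r_{t+1}$ is close to $A-r_t^+$, which is at least $-O(\sigma)$, and the claim follows. If $x(v^\circ)>1$, the waiting-time bound shows that the alternation almost surely begins and then lasts forever, which again gives the claim.

Finally, $v^\circ=v^*$ if and only if $v^*\le A^2$, which is the stated range. □

As an illustration, take the values $a=450$, $b=30$, $d=275$ and $\gamma=0.01$ used in [2], with linear costs. After normalization, $2\gamma A^2\approx20.4$, so the stability boundary sets the price for $4\le M\le23$. Table 1 evaluates the formulas.

**Table 1.** Long-run time-averaged price for $g=1$ and identical priors in the small-shock limit. The monopoly price is 362.5.

| Number of firms | 4 | 5 | 10 | 23 |
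|---|---|---|---|---|
| Cournot–Nash | 310.0 | 304.2 | 290.9 | 282.3 |
| Learned risk (Theorem 3) | 333.3 | 340.6 | 352.8 | 358.5 |

Four firms charge the duopoly price on average, and 23 firms come close to the monopoly price. Profits need not be high in this example, because output is large when the price is low. In the large markets of Theorem 2, the fluctuations do not grow with $A$, so they become negligible relative to the markup.

## 6. Conclusions

In a sufficiently large linear market, learned risk stabilizes Cournot adjustment even when memory fades. It does so by restricting output. With a common gain, many firms price like $L$ risk-neutral Cournot competitors with linear costs, where $L$ is the length of their memory. No firm acts strategically over time or seeks to collude.

Our threshold $A_0$ is not explicit, and we have treated small markets only for identical firms with identical priors, $g=1$ and small shocks. The firms also keep their gains fixed, although their errors near the boundary are strongly negatively correlated. It remains open whether firms that learn the gain as well as the variance recover the competitive limit.
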